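\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Symplectic FBS$\Delta$Es: Solvability and High-Order Approximation\\ of Fully Coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-backward stochastic difference equations (FBS$\Delta$Es) of Runge--Kutta type are studied as discretizations of fully coupled forward-backward stochastic differential equations (FBSDEs) under Lipschitz and domination-monotonicity conditions. The diffusion coefficient may be degenerate and may depend on $Z$. When the coefficients are allowed to vary from stage to stage, a scheme without idle stages is uniquely solvable on all horizons, under a step restriction independent of the horizon, if and only if it is symplectic with positive weights. No step restriction is needed if and only if it is also explicit. For every $p$ we construct a symplectic scheme, driven by finitely valued noise, that converges with order $p$ when the coefficients and the decoupling field are deterministic and smooth. With two or more Brownian motions, the best order of a scheme without step restriction is exactly two. Finally, the results are applied to a linear-quadratic (LQ) problem.
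\end{abstract}

\section{Introduction}\label{sec:1}

FBSDEs are the optimality systems of stochastic control problems and games. They seldom have closed-form solutions, so in computations they are replaced by FBS$\Delta$Es. For decoupled equations this step is well understood. \cite{Zhang04} and \cite{BT04} analysed the Euler scheme; \cite{CC14} and \cite{Ch14} developed Runge--Kutta and multistep schemes of higher order; \cite{WJ26} recently gave new second-order schemes.

Much less is known when the equations are coupled, and coupling is the rule in control. For example, let an investor with wealth $dX=(rX+\rho a)\,dt+\varsigma a\,dW$ choose the position $a$ to minimize $\E[(X_T-1)^2+\int_0^Ta^2dt]$. The maximum principle gives $a=-(\rho Y+\varsigma Z)$, where $(Y,Z)$ is the adjoint pair. The forward diffusion coefficient then depends on $Z$, it may vanish, and neither the coupling nor the horizon is small.

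In this paper we consider the fully coupled FBSDE
\begin{equation}\label{eq:fbsde}
\left\{\begin{aligned}
dX_t&=b(t,\Theta_t)\,dt+\sigma(t,\Theta_t)\,dW_t, & X_0&=\Lambda(Y_0),\\
dY_t&=f(t,\Theta_t)\,dt+Z_t\,dW_t, & Y_T&=\Phi(X_T),
\end{aligned}\right.
\end{equation}
where $\Theta=(X,Y,Z)\in\R^n\times\R^n\times\R^{n\times d}$. It is well posed on every horizon under the monotonicity conditions of \cite{HP95} and \cite{PW99}, and under the domination-monotonicity conditions of \cite{Yu22}. In discrete time, nonlinear solvability results were obtained by \cite{JL19} under monotonicity, by \cite{NMLT24} under domination-monotonicity, and by \cite{CZ26} on an infinite horizon under a contraction condition.

Our starting point is a consequence of the theorem of \cite{NMLT24}. For $d=1$ and a suitable choice of coefficients, their FBS$\Delta$E becomes
\begin{equation}\label{eq:euler}
\left\{\begin{aligned}
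x_{k+1}&=x_k+hb(t_k,\theta_k)+\sqrt h\,\sigma(t_k,\theta_k)w_k,\\
y_k&=\E_ky_{k+1}-hf(t_k,\theta_k),\qquad
\theta_k=\big(x_k,\ \E_ky_{k+1},\ h^{-1/2}\E_k[y_{k+1}w_k]\big).
\end{aligned}\right.
\end{equation}
Domination-monotonicity passes from \eqref{eq:fbsde} to \eqref{eq:euler} exactly. So \eqref{eq:euler} is uniquely solvable for \emph{every} step size and horizon. It is, however, only an Euler scheme. We ask which schemes inherit the solvability of \eqref{eq:fbsde}, and how accurate such schemes can be. For Runge--Kutta FBS$\Delta$Es without idle stages we prove the following.

\begin{itemize}
\item Symplectic schemes with positive weights are uniquely solvable under a step restriction that does not depend on the horizon. Every other scheme loses uniqueness at \emph{every} step size, on some horizon and for some coefficients that may vary from stage to stage. The step restriction can be dropped exactly for the explicit symplectic schemes with positive weights (Theorem~\ref{thm:1}).
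\item For every $p\ge1$ there is a symplectic scheme with finitely valued noise that approximates $Y_0$ and the decoupling field with order $p$. Driven by iterated Brownian integrals, it also has strong order $p/2$. Here the coefficients and the decoupling field are assumed to be deterministic and smooth (Theorem~\ref{thm:2}).
\item If $d\ge2$, a scheme without step restriction has order at most two, and order two is attained (Theorem~\ref{thm:3}).
\end{itemize}

These results differ from earlier work in the following ways.
\begin{itemize}
\item[(i)] \cite{BZ08} and \cite{DM06} treat low-order schemes with $\sigma$ independent of $z$. \cite{RSZ20a} prove that an Euler scheme for monotone fully coupled equations is stable on grids that are fine enough relative to the horizon. \cite{XZ26} studies an adaptive Euler scheme under a contraction condition.
\item[(ii)] \cite{MSZ08} obtain higher order through the four-step scheme, for nondegenerate $\sigma$ independent of $z$. \cite{ZFZ14} propose multistep schemes for coupled equations and observe high orders numerically. We know of no earlier proof of convergence of arbitrary order for fully coupled equations with $z$-dependent diffusion on an arbitrary horizon.
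\item[(iii)] In deterministic control, the link between adjoint equations and symplectic partitioned Runge--Kutta methods is due to \cite{Ha00} and \cite{BL06}; see \cite{SS16}. \cite{YOW20} derive conditions of low strong order for stochastic control. Theorem~\ref{thm:1} is a forward-backward counterpart of the algebraic stability theory of \cite{BB79}.
\item[(iv)] Our construction combines cubature on Wiener space \citep{LV04} with order conditions modelled on the simplifying assumptions of \cite{Bu64}. The barrier uses the sum-of-squares idea behind the barrier of \cite{Kr91} for explicit methods with positive weights.
\end{itemize}

Section~\ref{sec:2} defines the schemes and gives two preliminary estimates. Section~\ref{sec:3} classifies the solvable schemes. Section~\ref{sec:4} proves the convergence theorem and the order barrier. Section~\ref{sec:5} treats an LQ problem, and Section~\ref{sec:6} concludes.

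\section{Notations and Preliminaries}\label{sec:2}

Let $(\Omega,\F,(\F_k)_{k\ge0},\mathbb P)$ be a filtered probability space with $\F_0$ trivial, and put $\E_k=\E[\,\cdot\,|\F_k]$. Let $w_0,w_1,\dots$ be copies of a noise variable $w$ such that $w_k$ is $\F_{k+1}$-measurable and independent of $\F_k$. We use the following notation.

$\bullet$ $h>0$ is the step size, $\eps=\sqrt h$ and $t_k=kh$. The number of steps $N\ge0$ satisfies $Nh\le T$.

$\bullet$ The index $l$ runs over $0,1,\dots,d$. We put $\kappa_0=2$, $\kappa_l=1$ for $l\ge1$, and $\eta_l=\eps^{\kappa_l}$.

$\bullet$ $U=(U^0,\dots,U^d)=(y,z)$, $G=(G^0,\dots,G^d)=(b,\sigma)$, $\theta=(x,U)$ and $\Gamma=(f,G)$. Thus $\ip{\Gamma}{\theta}=\ip fx+\ip GU$.

An \emph{$s$-stage scheme} consists of weights $\beta_i\in\R$, abscissae $c_i\in[0,1]$, $s\times s$ matrices $A_l,\wh A_l$, and square-integrable real functions $\pi_i^l,\wh\pi_i^l$ of $w$, subject to
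\begin{equation}\label{eq:cons}
\sum_i\pi_i^0=1,\qquad \E\wh\pi^0_i=1,\qquad \E\wh\pi_i^l=0\quad(l\ge1).
\end{equation}
These conditions say that constant drifts and constant $y$ are reproduced. Write $\pi^l_{k,i},\wh\pi^l_{k,i}$ for the values at $w_k$. The associated FBS$\Delta$E is, for $0\le k<N$ and $1\le i\le s$,
\begin{subequations}\label{eq:rk}
\begin{align}
X_{k,i}&=x_k+\sum_{l,j}\eta_lA_{l,ij}G^l_{k,j},\label{eq:rka}\\
x_{k+1}&=x_k+\sum_{l,j}\eta_l\pi^l_{k,j}G^l_{k,j},\label{eq:rkb}\\
U^l_{k,i}&=h^{-1}\eta_l\,\E_k[\wh\pi^l_{k,i}y_{k+1}]-\eta_l\sum_j\wh A_{l,ij}F_{k,j},\label{eq:rkc}\\
y_k&=\E_ky_{k+1}-h\sum_j\beta_jF_{k,j},\label{eq:rkd}\\
(F_{k,i},G_{k,i})&=\Gamma_{k,i}(\Theta_{k,i}),\qquad x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N).\label{eq:rke}
\end{align}
\end{subequations}
Here $\Theta_{k,i}=(X_{k,i},U_{k,i})$, and every unknown with time index $k$ is $\F_k$-measurable and square integrable. To approximate \eqref{eq:fbsde} one takes $\Gamma_{k,i}=\Gamma(t_k+c_ih,\cdot)$. Equation \eqref{eq:euler} is the case $s=1$, $\beta_1=1$, $A_l=\wh A_l=0$, $\pi^0=\wh\pi^0=1$, $\pi^1=\wh\pi^1=w$.

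\begin{defn}
A scheme is \emph{symplectic} if, for all $i,j,l$,
\begin{equation}\label{eq:sympl}
\pi_j^l=\beta_j\wh\pi_j^l\quad\text{a.s.},\qquad \beta_iA_{l,ij}=\beta_j\wh A_{l,ji}.
\end{equation}
It is \emph{explicit} if the stages can be ordered so that all $A_l$ are strictly lower triangular. A set $I$ of stages is \emph{idle} if $\beta_j=0$, $\pi_j^l=0$ and $A_{l,ij}=\wh A_{l,ij}=0$ for all $j\in I$, $i\notin I$ and all $l$. The scheme is \emph{reduced} if no nonempty set of stages is idle.
\end{defn}

Idle stages influence neither the other stages nor $(x,y)$, so they can be deleted. For a symplectic scheme the set $\{j:\beta_j=0\}$ is idle.

The linear relations \eqref{eq:rka}--\eqref{eq:rkd} give, by direct substitution,
\begin{equation}\label{eq:dual}
\E_k\ip{x_{k+1}}{y_{k+1}}-\ip{x_k}{y_k}
=h\sum_i\beta_i\big(\ip{F_{k,i}}{X_{k,i}}+\ip{G_{k,i}}{U_{k,i}}\big)+\mathfrak D_k,
\end{equation}
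where
\[
\mathfrak D_k=\sum_{l,j}\eta_l\Big\langle G^l_{k,j},\ \E_k\big[(\pi^l_{k,j}-\beta_j\wh\pi^l_{k,j})y_{k+1}\big]
+h\sum_i(\beta_j\wh A_{l,ji}-\beta_iA_{l,ij})F_{k,i}\Big\rangle .
\]
For a symplectic scheme $\mathfrak D_k=0$, and \eqref{eq:dual} is an exact discrete It\^o formula.

For the rest of this section the scheme is symplectic with positive weights. Then $\sum_i\beta_i=1$ by \eqref{eq:cons}. We equip stage vectors with $\ip v{v'}_\beta=\sum_i\beta_i\ip{v_i}{v_i'}$ and the norm $|\cdot|_\beta$. For this product $\wh A_l$ is the adjoint $A_l^*$. The map $B_lv=\sum_i\pi_i^lv_i$ has adjoint $B_l^*\zeta=(\E[\wh\pi^l_i\zeta])_i$. Moreover $\E B_0v=\sum_i\beta_iv_i$, and $\E B_lv=0$ for $l\ge1$.

In the next two lemmas, $K>0$, the $q_{k,i}\ge0$ are integrable, and $q_k=\sum_i\beta_iq_{k,i}$. We assume that either the scheme is explicit or $h\le h_0$, where $h_0\in(0,1]$ is small and depends only on $K$ and the scheme. The constants $C$ depend only on $K$, $T$ and the scheme.

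\begin{lem}\label{lem:f}
Suppose that \eqref{eq:rka} holds, that \eqref{eq:rkb} holds with an extra $\F_{k+1}$-measurable term $r_k$ on the right, and that $|G_{k,i}|^2\le K(|X_{k,i}|^2+q_{k,i})$. Then
\[
\max_k\E|x_k|^2+h\sum_k\E\big(|X_k|_\beta^2+|G_k|_\beta^2\big)
\le C\Big(|x_0|^2+\sum_k\E\big(hq_k+|r_k|^2+h^{-1}|\E_kr_k|^2\big)\Big).
\]
\end{lem}

\begin{proof}
We have $|X_k|_\beta^2+|G_k|_\beta^2\le C(|x_k|^2+q_k)$. For small $h$ this follows by absorbing the last term of $|X_k|_\beta\le|x_k|+C\eps|G_k|_\beta$. For an explicit scheme it follows stage by stage. The increment $\delta=x_{k+1}-x_k$ satisfies $|\E_k\delta|\le h|G_k|_\beta+|\E_kr_k|$ and $\E_k|\delta|^2\le Ch|G_k|^2_\beta+2\E_k|r_k|^2$. Hence
\[
\E|x_{k+1}|^2\le(1+Ch)\E|x_k|^2+C\E\big(hq_k+|r_k|^2+h^{-1}|\E_kr_k|^2\big),
\]
and Gronwall's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:b}
Suppose that \eqref{eq:rkc} holds, that \eqref{eq:rkd} holds with an extra $\F_k$-measurable term $r'_k$ on the right, and that $|F_{k,i}|^2\le K(|U_{k,i}|^2+q_{k,i})$. Put $\mu_k=\E|y_{k+1}-\E_ky_{k+1}|^2$. Then
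\[
\max_k\E|y_k|^2+\sum_k\mu_k+h\sum_k\E\big(|U_k|_\beta^2+|F_k|_\beta^2\big)
\le C\Big(\E|y_N|^2+\sum_k\E\big(hq_k+h^{-1}|r'_k|^2\big)\Big).
\]
\end{lem}

\begin{proof}
For $l\ge1$, \eqref{eq:cons} allows us to replace $y_{k+1}$ by $y_{k+1}-\E_ky_{k+1}$ in \eqref{eq:rkc}. We absorb the term with $F_k$, or, for an explicit scheme, go through the stages in reverse order. This gives
\[
\E\big(|U_k|_\beta^2+|F_k|_\beta^2\big)\le C_1\big(\E|y_{k+1}|^2+h^{-1}\mu_k+\E q_k\big).
\]
For $\lambda>0$, Young's inequality gives
\[
\E|y_k|^2\le(1+\lambda h)\big(\E|y_{k+1}|^2-\mu_k\big)+2(h/\lambda+h^2)\,\E\big(|F_k|^2_\beta+h^{-2}|r_k'|^2\big).
\]
Take $\lambda=4C_1$ and use $h\mu_k\le h\E|y_{k+1}|^2$. Then
\[
\E|y_k|^2+\tfrac12\mu_k\le(1+Ch)\E|y_{k+1}|^2+C\E\big(hq_k+h^{-1}|r'_k|^2\big),
\]
and Gronwall's inequality applies.
\end{proof}

\section{Runge--Kutta FBS$\Delta$Es with Domination-Monotonicity Conditions}\label{sec:3}

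We write $\Delta$ for the difference of the values at two arguments.

\begin{ass}\label{ass:1}
(i) $\Lambda$ is deterministic, $\Phi(x)$ is $\F_N$-measurable, and $\Gamma_{k,i}(\theta)$ is $\F_k$-measurable. These maps are $L$-Lipschitz and square integrable at $0$.

(ii) (Monotonicity.) $\ip{\Delta\Lambda}{\Delta y}\le0$, $\ip{\Delta\Phi}{\Delta x}\ge0$, and $D_{k,i}:=-\ip{\Delta\Gamma_{k,i}}{\Delta\theta}\ge0$.

(iii) (Domination.) One of the following cases holds, the same one for all $k,i$.

Case 1: $|\Delta\Lambda|^2\le-L\ip{\Delta\Lambda}{\Delta y}$ and $|\Delta G_{k,i}|^2\le L(|\Delta x|^2+D_{k,i})$.

Case 2: $|\Delta\Phi|^2\le L\ip{\Delta\Phi}{\Delta x}$ and $|\Delta f_{k,i}|^2\le L(|\Delta U|^2+D_{k,i})$.
\end{ass}

\begin{remark}
The conditions of \cite{Yu22} and \cite{NMLT24} imply Assumption~\ref{ass:1} with a suitable $L$: one eliminates their auxiliary matrices between the domination and the monotonicity inequalities. A similar matrix-free form appears in \cite{RSZ20b}.
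\end{remark}

\begin{thm}\label{thm:1}
For a reduced scheme the following are equivalent.
\begin{itemize}
\item[(a)] There is some $h>0$ for which \eqref{eq:rk} has at most one solution, for all $n$, $N$ and all coefficients satisfying Assumption~\ref{ass:1} with $L=1$.
\item[(b)] The scheme is symplectic and all its weights are positive.
\item[(c)] For every $L$ there is $h_0>0$, depending only on $L$ and the scheme, such that \eqref{eq:rk} has exactly one solution for all $h\le h_0$, all $n$, $N$ and all coefficients satisfying Assumption~\ref{ass:1}.
\end{itemize}
Moreover, (c) holds without any restriction on $h$ if and only if (b) holds and the scheme is explicit.
\end{thm}

Under (b), we call $h$ \emph{admissible} if $h\le h_0$ or the scheme is explicit. We first prove an a priori estimate, then a continuation lemma, and then the converse.

A \emph{trial tuple} $\mathbf z=(x,y,\Theta,F,G)$ is an adapted square-integrable family that satisfies the stage relations \eqref{eq:rka} and \eqref{eq:rkc}. Its \emph{residual} is $\mathcal R(\mathbf z)=(\xi,\zeta,\rho,r,r')$, where
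\[
\xi=x_0-\Lambda(y_0),\qquad \zeta=y_N-\Phi(x_N),\qquad \rho_{k,i}=(F_{k,i},G_{k,i})-\Gamma_{k,i}(\Theta_{k,i}),
\]
and $r_k,r_k'$ are the extra terms needed in \eqref{eq:rkb} and \eqref{eq:rkd}. Put
\begin{align*}
\|\mathbf z\|^2&=\max_k\E\big(|x_k|^2+|y_k|^2\big)+\sum_k\E\big(h|\Theta_k|^2_\beta+h|(F_k,G_k)|_\beta^2+|y_{k+1}-\E_ky_{k+1}|^2\big),\\
\|\mathcal R\|_*^2&=|\xi|^2+\E|\zeta|^2+\sum_k\E\big(h|\rho_k|_\beta^2+|r_k|^2+h^{-1}|\E_kr_k|^2+h^{-1}|r_k'|^2\big).
\end{align*}

\begin{lem}\label{lem:apriori}
Let (b) and Assumption~\ref{ass:1} hold, and let $h$ be admissible. Any two trial tuples satisfy
\[
\|\mathbf z-\bar{\mathbf z}\|\le C\,\|\mathcal R(\mathbf z)-\mathcal R(\bar{\mathbf z})\|_*,
\]
where $C$ depends only on $L$, $T$ and the scheme. Enlarging $L$ in the conditions on $\Lambda$ and $\Phi$ changes $C$ but not $h_0$.
\end{lem}

\begin{proof}
Let $I=\|\mathcal R(\mathbf z)-\mathcal R(\bar{\mathbf z})\|_*$, and let
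\[
\mathcal D=\E\ip{\Delta\Phi}{\Delta x_N}-\ip{\Delta\Lambda}{\Delta y_0}+h\sum_{k,i}\beta_i\E D_{k,i}
\]
be evaluated along the two tuples. Its three terms are nonnegative. Summing \eqref{eq:dual} for the difference gives
\[
\mathcal D=\ip{\Delta\xi}{\Delta y_0}-\E\ip{\Delta\zeta}{\Delta x_N}
+\sum_k\E\big(h\ip{\Delta\rho_k}{\Delta\Theta_k}_\beta+\ip{\Delta r_k}{\Delta y_{k+1}}-\ip{\Delta x_k}{\Delta r_k'}\big).
\]
Split $\Delta y_{k+1}$ into its conditional mean and the remainder. The Cauchy--Schwarz inequality yields $\mathcal D\le CI\|\mathbf z-\bar{\mathbf z}\|$.

\textbf{Case 1.} Apply Lemma~\ref{lem:f} to the difference, with $q_{k,i}=D_{k,i}+|\Delta\rho_{k,i}|^2$. Since $|\Delta x_0|^2\le C(\mathcal D+I^2)$, the forward quantities are bounded by $C(\mathcal D+I^2)$. Then apply Lemma~\ref{lem:b}, with $q_{k,i}=|\Delta X_{k,i}|^2+|\Delta\rho_{k,i}|^2$, and use the Lipschitz continuity of $f$ and $\Phi$.

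\textbf{Case 2.} Apply Lemma~\ref{lem:b} first, with $q_{k,i}=D_{k,i}+|\Delta\rho_{k,i}|^2$ and $\E|\Delta y_N|^2\le C(\mathcal D+I^2)$. Then apply Lemma~\ref{lem:f}, with $q_{k,i}=|\Delta U_{k,i}|^2+|\Delta\rho_{k,i}|^2$, and use the Lipschitz continuity of $G$ and $\Lambda$.

In both cases $\|\mathbf z-\bar{\mathbf z}\|^2\le C(\mathcal D+I^2)\le CI\|\mathbf z-\bar{\mathbf z}\|+CI^2$, which gives the estimate. The constant $K$ used in the two lemmas involves only the conditions on $\Gamma$.
\end{proof}

\begin{lem}\label{lem:cont}
Under the hypotheses of Lemma~\ref{lem:apriori}, \eqref{eq:rk} has exactly one solution.
\end{lem}

\begin{proof}
We use the method of continuation of \cite{HP95}. For $\alpha\in[0,1]$, the coefficients $\alpha(\Lambda,\Phi,\Gamma)$ satisfy Assumption~\ref{ass:1} with the same $L$. Call $\alpha$ \emph{good} if, for these coefficients, every $(\xi,\zeta,\rho,0,0)$ is the residual of some trial tuple. That tuple is unique by Lemma~\ref{lem:apriori}.

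The value $0$ is good, because $x_0$, $y_N$, $F$ and $G$ are then prescribed. Suppose that $\alpha$ is good, and fix $(\xi,\zeta,\rho)$. Map a trial tuple $\mathbf z$ to the tuple whose residual at $\alpha$ is
\[
\big(\xi+\delta\Lambda(y_0),\ \zeta+\delta\Phi(x_N),\ \rho+\delta\Gamma(\Theta),\ 0,\ 0\big).
\]
By Lemma~\ref{lem:apriori} this map is a contraction for $\delta\le\delta_0$, where $\delta_0>0$ does not depend on $\alpha$. Its fixed point shows that $\alpha+\delta$ is good whenever $\alpha+\delta\le1$. Hence $1$ is good.
\end{proof}

\begin{lem}\label{lem:counter}
Suppose that a scheme is not symplectic, or has a negative weight. For every $h>0$ there are $N$ and linear coefficients, with $n=2$ and $\Lambda=0$, that satisfy Assumption~\ref{ass:1} with $L=1$ and for which \eqref{eq:rk} has a nonzero solution.
\end{lem}

\begin{proof}
We first build one step, from $(x^*,y^*)$ to $(x^+,y^+)$, with $\ip{x^*}{y^*}<0$. Let $e_1,e_2$ be the basis of $\R^2$. Take numbers $g_i^l$, $|\varphi_i|\le1$ and $\delta_i\ge4$. Take a function $\zeta$ of the noise such that $|\zeta|\le1$ and all $\zeta\pi_i^l$ are bounded. For a large number $R$ put
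\[
x^*=Re_2,\qquad G_i^l=g_i^le_1,\qquad F_i=\varphi_ie_1+R^{-1}\varphi_i'e_2,\qquad y^+=\zeta e_1+R^{-1}\zeta'e_2,
\]
and define $X_i,x^+,U_i,y^*$ by \eqref{eq:rka}--\eqref{eq:rkd}. The second coordinates of $X_i$ and $x^+$ equal $R$. No first coordinate depends on $R$, $\varphi'$ or $\zeta'$. So we can choose numbers $\varphi_i'$ and a bounded $\zeta'$, all independent of $R$, such that
\[
\ip{F_i}{X_i}+\ip{G_i}{U_i}=-\delta_i,\qquad \ip{x^+}{y^+}=4 .
\]
By \eqref{eq:dual},
\[
\ip{x^*}{y^*}=4+h\sum_i\beta_i\delta_i-\mathfrak D,
\]
where $\mathfrak D$ is bilinear in $g$ and $(\zeta,\varphi)$.

If the scheme is not symplectic, we can make $\mathfrak D\ne0$. If $\pi_j^l\ne\beta_j\wh\pi_j^l$, let $\zeta$ be the sign of the difference, set to zero where $\max|\pi|$ is large. If the second condition in \eqref{eq:sympl} fails, use $\varphi$. Rescaling $g$ then gives $\ip{x^*}{y^*}<0$. If some $\beta_i<0$, the same follows from $g=0$ and a large $\delta_i$.

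Next we find coefficients that produce this step. Put $\mathsf A_{l,i}=R^{-1}g_i^le_1e_2^\top$ and $p_i=-F_i-\sum_l\mathsf A_{l,i}^\top U_i^l$. Then $G_i^l=\mathsf A_{l,i}X_i$, $\ip{p_i}{X_i}=\delta_i$ and $|p_i|^2\le1+O(R^{-2})$. Define
\[
G_i^l(\theta)=\mathsf A_{l,i}x,\qquad
f_i(\theta)=-\sum_l\mathsf A_{l,i}^\top U^l-\delta_i^{-1}\ip{p_i}xp_i,\qquad
\Phi(x)=\tfrac14\ip{y^+}xy^+ .
\]
These maps send $\Theta_i$ to $(F_i,G_i)$ and $x^+$ to $y^+$. For large $R$ they satisfy Case 1 of Assumption~\ref{ass:1} with $L=1$.

Finally, we place $M$ steps in front of this one. At all their stages we take $f=0$, $\sigma=0$ and
\[
b(\theta)=\frac{\ip{x^*}{y}}{Mh\ip{x^*}{y^*}}\,x^* .
\]
This is a symmetric negative semidefinite map of $y$. Its norm is at most $1$ for large $M$, so it satisfies Case 1 with $L=1$. By \eqref{eq:cons}, $x_k=(k/M)x^*$ and $y_k=y^*$ solve these steps. We have obtained a nonzero solution with $N=M+1$ and $x_0=0$.
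\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Lemma~\ref{lem:cont} shows that (b) implies (c), and that $h$ is unrestricted for an explicit scheme. Clearly (c) implies (a). If (a) holds, Lemma~\ref{lem:counter} shows that the scheme is symplectic with $\beta_i\ge0$. Since the scheme is reduced, no weight vanishes.

It remains to treat a scheme that is not explicit. There is then a cycle of distinct stages $i_1,\dots,i_q$, and indices $l_1,\dots,l_q$, with $a_p:=A_{l_p,i_{p+1}i_p}\ne0$ for all $p$ modulo $q$. Take $n=q$, $N=1$, $\Lambda=\Phi=0$ and $\lambda_p=(\eta_{l_p}a_p)^{-1}$. At stage $i_p$ put
\[
G^{l_p}(\theta)=\lambda_p\ip x{e_p}e_{p+1},\qquad f(\theta)=-\lambda_p\ip{U^{l_p}}{e_{p+1}}e_p,
\]
and let all other coefficients vanish. Case 1 holds with $D=0$, and with $L=1$ when $h$ is large. Besides zero, there is a solution with $y=U=F=0$ and $G^{l_p}_{i_p}=\lambda_pe_{p+1}$, because \eqref{eq:rka} then gives $\ip{X_{i_p}}{e_p}=1$ for every $p$.
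\end{proof}

\begin{remark}
(i) The coefficients in Lemma~\ref{lem:counter} have the form of the Hamiltonian system of a convex LQ problem with a random terminal weight. They vary from stage to stage. If the $c_i$ are distinct points of $[0,1)$, they are samples of a single $\Gamma(t,\cdot)$ that is piecewise linear in $t$ and satisfies the same conditions.

(ii) The Euler scheme of \cite{RSZ20a} evaluates the coefficients at $y_k$ rather than at $\E_ky_{k+1}$. It has $A_0=0$ and $\wh A_0=1$, so it is not symplectic. Under Assumption~\ref{ass:1}, no step restriction independent of the horizon makes it uniquely solvable.
\end{remark}

\section{Symplectic Schemes of Arbitrary Order}\label{sec:4}

In this section $h=T/N$ and $\Gamma_{k,i}=\Gamma(t_k+c_ih,\cdot)$. We impose the usual hypothesis for high-order estimates, namely a smooth decoupling field.

\begin{ass}\label{ass:2}
The coefficients of \eqref{eq:fbsde} are deterministic, and $(\Lambda,\Phi,\Gamma(t,\cdot))$ satisfies Assumption~\ref{ass:1} with the same $L$ and the same case for all $t$. There are functions $u(t,x)\in\R^n$ and $v(t,x)\in\R^{n\times d}$, of linear growth in $x$, such that:

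(i) $\Gamma$, $u$ and $v$ are smooth, and all their derivatives have polynomial growth;

(ii) with $(\bar f,\bar b,\bar\sigma)(t,x)=\Gamma(t,x,u(t,x),v(t,x))$ and
\[
\mathcal L^0=\partial_t+\bar b\cdot\nabla+\tfrac12\bar\sigma\bar\sigma^\top:\nabla^2,\qquad
\mathcal L^l=\bar\sigma^l\cdot\nabla\quad(l\ge1),
\]
one has $\mathcal L^0u=\bar f$, $\mathcal L^lu=v^l$ and $u(T,\cdot)=\Phi$.
\end{ass}

The SDE with coefficients $(\bar b,\bar\sigma)$ has a unique solution from each $(t,x)$, with moments of all orders. Along it, $(X,u(\cdot,X),v(\cdot,X))$ satisfies the equations in \eqref{eq:fbsde} and the terminal condition. The initial condition is dealt with after Lemma~\ref{lem:u}.

\subsection{Construction and main results}

Let $W$ be a Brownian motion on $[0,1]$, and put $W^0_\tau=\tau$. For adapted real processes let
\[
(g,g')=\E\int_0^1g_\tau g'_\tau\,d\tau,\qquad (J_lg)_\tau=\int_0^\tau g\,dW^l .
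\]
For a word $\gamma$ in the letters $0,\dots,d$, define $I_\emptyset=1$ and $I_{\gamma l}=J_lI_\gamma$. Let $|\gamma|$ be the sum of $\kappa_l$ over the letters of $\gamma$. The $I_\gamma$ are linearly independent, by uniqueness of the semimartingale decomposition. Let $\cP_j$ be the span of those with $|\gamma|\le j$, so that $\cP_j=\{0\}$ for $j<0$, and let $\cP=\bigcup_j\cP_j$.

For $g\in\cP$, let $K_0g$ be the martingale closed by $g_1$. For $l\ge1$, let $K_lg$ be its integrand against $W^l$. Then
\[
(K_lg,g')=\E[g_1(J_lg')_1],\qquad J_0^*=K_0J_0-J_0,\qquad J_l^*=K_lJ_0\quad(l\ge1).
\]
For $l,l'\ge1$ we also have $K_0J_l=J_l$ and $K_lJ_{l'}=\delta_{ll'}$. Furthermore,
\begin{equation}\label{eq:grading}
\cP_i\cP_j\subset\cP_{i+j},\qquad J_l\cP_j,\ J_l^*\cP_j\subset\cP_{j+\kappa_l},\qquad K_l\cP_j\subset\cP_{j+\kappa_l-2}.
\end{equation}
The first inclusion is It\^o's product rule. The others follow from the formula $K_0I_\gamma=\sum I_{\gamma'}(1-\tau)^r/r!$, where the sum is over all ways of writing $\gamma$ as $\gamma'$ followed by $r\ge0$ zeros.

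A \emph{node} is a unital algebra homomorphism $\cP\to\R$. For almost every Brownian path, evaluation at any time $\tau$ is a node. A piecewise smooth path and a time also define a node: express $g$ through iterated Stratonovich integrals and compute these along the path.

\begin{defn}\label{def:deg}
Fix $m\ge0$. Take nodes $R_1,\dots,R_s$ with $c_i:=R_i\tau\in[0,1]$, weights $\beta_i>0$, matrices $A_l$, and a random node $\chi$. Write $Rg=(R_ig)_i$, and let $A_l^*$ be the adjoint for $\ip\cdot\cdot_\beta$. Assume:
\begin{itemize}
\item[(O1)] $\ip{Rg}1_\beta=(g,1)$ for $g\in\cP_{2m+1}$.
\item[(O2)] $\chi(\tau)=1$, every $\chi(g)$ has moments of all orders, and $\E\chi(g)=\E g_1$ for $g\in\cP_{2m+3}$.
\item[(O3)] $A_lRg=RJ_lg$ and $A_l^*Rg=RJ_l^*g$ for $g\in\cP_{m-\kappa_l}$.
\item[(O4)] $\ip{A_lRg}{Rg'}_\beta=(J_lg,g')$ for $g\in\cP_i$, $g'\in\cP_j$ with $i+j+\kappa_l\le2m+1$.
\end{itemize}
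Define $\Pi:\R^s\to\cP_m$ by $(\Pi a,g)=\ip a{Rg}_\beta$ for all $g\in\cP_m$. The symplectic scheme with noise $w=\chi$, these $\beta_i,c_i,A_l$, and
\[
B_la=\chi(J_l\Pi a)
\]
is called a \emph{scheme of degree $m$}.
\end{defn}

Explicitly, $\wh\pi^l_i=\sum_gR_i(g)\chi(J_lg)$, where $g$ runs over an orthonormal basis of $\cP_m$. Lemma~\ref{lem:B} verifies \eqref{eq:cons}. No derivatives of the coefficients are used.

\begin{thm}\label{thm:2}
(i) For every $m\ge0$ there is a scheme of degree $m$. Its noise $\chi$ can be chosen finitely valued, or equal to evaluation at time $1$ along a Brownian path. For $m=0$ and $m=1$ the scheme can be chosen explicit.

(ii) Let Assumption~\ref{ass:2} hold, and let $h$ be admissible. The solution of a scheme of degree $m$ satisfies
\begin{equation}\label{eq:weak}
|x_0-X_0|+|y_0-Y_0|+\max_k\big(\E|y_k-u(t_k,x_k)|^2\big)^{1/2}\le Ch^{m+1},
\end{equation}
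where $C$ does not depend on $N$.

(iii) Suppose in addition that $\F_k$ is generated by the Brownian motion of \eqref{eq:fbsde} up to time $t_k$, and that $\chi_k$ is evaluation at time $1$ along $W^{(k)}_\tau=(W_{t_k+h\tau}-W_{t_k})/\eps$. Let $Z^h_{t_k+h\tau}$ be $(\Pi Z_k)_\tau$ computed along $W^{(k)}$, where $Z_k=(U_k^1,\dots,U_k^d)$. Then
\begin{equation}\label{eq:strong}
\max_k\E\big(|x_k-X_{t_k}|^2+|y_k-Y_{t_k}|^2\big)+\E\int_0^T|Z^h_t-Z_t|^2dt\le Ch^{m+1}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:3}
Let $d\ge2$. Consider a reduced scheme that is uniquely solvable for all $h$, $n$, $N$ and all coefficients satisfying Assumption~\ref{ass:1}. For every $T>0$ there are time-independent coefficients satisfying Assumption~\ref{ass:2}, and $c>0$, such that $|y_0-Y_0|\ge ch^2$ for all large $N$. The exponent is sharp: an explicit scheme of degree $1$ is solvable for every $h$ and satisfies \eqref{eq:weak} with $h^2$.
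\end{thm}

\begin{lem}\label{lem:B}
A scheme of degree $m$ satisfies \eqref{eq:cons} and
\begin{align}
B_lRg&=\chi(J_lg) &&\text{for } g\in\cP_m,\label{eq:B1}\\
B_l^*\chi(g)&=RK_lg &&\text{for } g\in\cP_{m+2-\kappa_l},\label{eq:B2}\\
\E[(B_lRg)\chi(g')]&=(g,K_lg') &&\text{for } g\in\cP_i,\ g'\in\cP_j,\ i+j+\kappa_l\le2m+3.\label{eq:B3}
\end{align}
\end{lem}

\begin{proof}
By (O1), $\Pi Rg=g$ on $\cP_m$, which gives \eqref{eq:B1}. Let $g\in\cP_{m+2-\kappa_l}$ and $a\in\R^s$. Then $gJ_l\Pi a\in\cP_{2m+2}$ and $K_lg\in\cP_m$, so by (O2)
\[
\ip{B_l^*\chi(g)}a_\beta=\E\chi(gJ_l\Pi a)=(K_lg,\Pi a)=\ip{RK_lg}a_\beta .
\]
This is \eqref{eq:B2}. If $i\le m$, then \eqref{eq:B3} follows from \eqref{eq:B1} and (O2). If $i>m$, then $j\le m+2-\kappa_l$, and it follows from \eqref{eq:B2} and (O1). Taking $g=1$ in \eqref{eq:B1} and \eqref{eq:B2} gives \eqref{eq:cons}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(i)]
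We use the Richter--Tchakaloff theorem \citep[see][]{BT06}: the integrals of finitely many integrable functions on a probability space are reproduced by a finitely supported probability measure, whose support can be chosen in any given set of full measure. Applied to $d\tau\otimes\mathbb P$, it gives nodes and weights with (O1). Applied to $\mathbb P$ at time $1$, it gives a finitely valued $\chi$ with (O2). The Brownian $\chi$ also satisfies (O2).

Put $A_l=RJ_l\Pi$. Then $A_lRg=RJ_lg$ on $\cP_m$. For $g\in\cP_{m-\kappa_l}$, (O1) gives
\[
\ip{A_l^*Rg}a_\beta=(g,J_l\Pi a)=(J_l^*g,\Pi a)=\ip{RJ_l^*g}a_\beta ,
\]
so (O3) holds. If $i\le m$, then (O4) follows from $A_lRg=RJ_lg$ and (O1). If $i>m$, then $j\le m-\kappa_l$, and it follows from the second half of (O3) and (O1).

For an explicit scheme with $m=0$, take the single node at time $0$ and $A_l=0$. This is \eqref{eq:euler}.

For $m=1$, number the stages $0,\dots,2d$. Let $R_0$ be the node at time $0$, with $\beta_0=1/2$. Let $\xi_1,\dots,\xi_{2d}$ be the points $\pm\sqrt d\,e_j$ of $\R^d$. For $i\ge1$, let $R_i$ be the node at time $1$ of the straight path to $\xi_i$, with $\beta_i=1/(4d)$. Condition (O1) holds for the constant and for $\tau$. It holds for the words with $|\gamma|$ odd, by symmetry. It holds for the double Stratonovich integrals, where both sides equal $\delta_{jl}/4$.

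Let the only nonzero matrix entries be $A_{0,i0}=1$ and $A_{l,i0}=\xi_i^l$, for $i,l\ge1$. Then $A_lRg=R_0(g)\,RJ_l1$, and $A_l^*1=0=RJ_l^*1$ for $l\ge1$. This gives (O3). For $g=1$, (O4) follows from (O1). For $g=I_\gamma$ with $\gamma\ne\emptyset$, the left side of (O4) is zero. The right side is zero too: either $g'$ is constant and $J_lg$ is centred, or $g'\in\cP_1$ and $J_lg$ lies in the second Wiener chaos.
\end{proof}

\begin{remark}
In the second-order scheme just constructed,
\[
X_{k,0}=x_k,\qquad X_{k,i}=x_k+hb_{k,0}+\eps\sigma_{k,0}\xi_i,\qquad
\wh\pi_i^l=\chi(I_l)+2\sum_{j=1}^d\xi_i^j\chi(I_{jl}),
\]
with $\xi_0=0$. For $\chi$ one may take a cubature formula of degree $5$ on Wiener space \citep{LV04}.
\end{remark}

\subsection{The local error}

\begin{lem}\label{lem:u}
Under Assumption~\ref{ass:2}, each $u(t,\cdot)$ satisfies the conditions on $\Phi$ in Assumption~\ref{ass:1}, in the same case and with a constant independent of $t$. Put $P=\nabla u(t,x)$ and $S=\partial_z\sigma(t,x,u(t,x),v(t,x))$. Then $I-PS$ is invertible on $\R^{n\times d}$, with a uniformly bounded inverse.
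\end{lem}

\begin{proof}
Start the equation at time $t$ from two points. It\^o's formula gives
\[
\ip{\Delta u}{\Delta x}=\E\ip{\Delta\Phi}{\Delta X_T}+\E\int_t^TD_r\,dr=:\mathcal D\ge0 .
\]
In Case 1, the standard SDE estimate gives $\sup_r\E|\Delta X_r|^2\le C(|\Delta x|^2+\mathcal D)$. The BSDE estimate then gives $|\Delta u|^2\le C(|\Delta x|^2+\mathcal D)$, so $u(t,\cdot)$ is Lipschitz. In Case 2, the BSDE estimate gives $|\Delta u|^2\le C\mathcal D$ directly. This proves the first claim.

Let $a=z-PSz$. Then $\ip{Sz}a=\ip{Sz}z-\ip{Sz}{PSz}$, and both terms on the right are nonpositive. In Case 1, $|Sz|^2\le-L\ip{Sz}z\le L|Sz||a|$. In Case 2,
\[
|PSz|^2\le C\ip{Sz}{PSz}\le C|Sz||a|\le CL(|a|+|PSz|)|a| .
\]
Either way $|PSz|\le C|a|$, and so $|z|\le C|a|$.
\end{proof}

Lemma~\ref{lem:cont}, with $N=0$ and $\Phi=u(0,\cdot)$, now gives a unique $X_0$ with $X_0=\Lambda(u(0,X_0))$. The diffusion started there yields the solution of \eqref{eq:fbsde}. The estimates in the last proof also show that this solution is unique.

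Fix $t\le T-h$ and $x\in\R^n$. The \emph{one-step problem} at $(t,x)$ is \eqref{eq:rk} with $N=1$, $\Lambda\equiv x$, $\Phi=u(t+h,\cdot)$ and $\Gamma_i=\Gamma(t+c_ih,\cdot)$. By Lemma~\ref{lem:u}, Lemmas~\ref{lem:apriori} and \ref{lem:cont} apply to it, with constants independent of $(t,x,h)$. In particular its solution is Lipschitz in $x$.

Below, $O(\eps^j)$ denotes a quantity whose $L^q$ norm is at most $C_q\eps^j(1+|x|)^{C_q}$ for every $q<\infty$, uniformly in $t$ and $h$. For elements of a fixed space $\cP_i$, the bound refers to the coefficients.

\begin{lem}\label{lem:local}
For a scheme of degree $m$ and admissible $h$, the solution of the one-step problem satisfies
\[
|\Theta|_\beta\le C(1+|x|),\qquad y_0-u(t,x)=O(\eps^{2m+4}).
\]
\end{lem}

\begin{proof}
Take the trial tuple with $F=G=0$, $x_0=x_1=x$ and $y_0=y_1=u(t+h,x)$. Its stage values are $(x,u(t+h,x),0)$, and its residual has norm at most $C\eps(1+|x|)$. Lemma~\ref{lem:apriori} gives the first claim.

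For the second claim, we show that the stage error has size $\eps^{m+1}$ but is almost orthogonal to all polynomials of low degree. This is what doubles the order.

\textbf{Step 1: expansions.} Let $M=2m+3$. For a smooth $\varphi(t,x)$ whose derivatives have polynomial growth, put
\[
\wt\varphi=\sum_{|\gamma|\le M}\eps^{|\gamma|}(\mathcal L^\gamma\varphi)(t,x)\,I_\gamma,\qquad
\mathcal L^{\gamma l}=\mathcal L^\gamma\mathcal L^l .
\]
The coefficient of $\eps^j$ lies in $\cP_j$. For the diffusion started at $(t,x)$, and in terms of the rescaled Brownian motion, the It\^o--Taylor formula \citep[Chapter~5]{KP92} reads
\begin{equation}\label{eq:IT}
\varphi(t+h\tau,X_{t+h\tau})=\wt\varphi_\tau+O(\eps^{M+1}),\qquad 0\le\tau\le1 .
\end{equation}
Let $\wt\Theta=(\wt X,\wt Y,\wt Z)=(\wt X,\wt U)$ be the expansion of $(x,u,v)$. Let $\wt\Gamma=(\wt F,\wt G)$ be that of $(\bar f,\bar b,\bar\sigma)$. By the definition of $\wt\varphi$ and Assumption~\ref{ass:2}(ii), up to $O(\eps^{M+1})$,
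\[
\wt X=x+\sum_l\eta_lJ_l\wt G^l,\qquad \wt Y=u(t,x)+hJ_0\wt F+\eps\sum_{l\ge1}J_l\wt Z^l .
\]
Applying $K_l$ to the second identity, or taking its mean at time $1$, gives
\[
\wt U^l=h^{-1}\eta_lK_l\wt Y-\eta_lJ_l^*\wt F+O(\eps^M),\qquad
u(t,x)=\E\wt Y_1-h(\wt F,1)+O(\eps^{M+1}).
\]

Expansions also commute with composition. Let $H(t,\theta)$ be smooth with derivatives of polynomial growth, and let $\varphi=H(t,x,u,v)$. The Taylor polynomial of degree $M$ in $\eps$ of $H(t+\eps^2\tau,\wt\Theta)$ has coefficients in $\cP$. By \eqref{eq:IT} and the uniqueness of asymptotic expansions, it equals $\wt\varphi$. Since nodes are algebra homomorphisms, Taylor's formula gives
\begin{equation}\label{eq:comp}
H(t+c_ih,R_i\wt\Theta)=R_i\wt\varphi+O(\eps^{M+1}),\qquad
H(t+h,\chi(\wt\Theta))=\chi(\wt\varphi)+O(\eps^{M+1}).
\end{equation}

\textbf{Step 2: two scales of errors.} Let $\nu\ge0$.

$\bullet$ $\cS_\nu$ consists of the stage vectors $a=O(\eps^{m+1})$ such that $\ip a{Rg}_\beta=O(\eps^{2m+2-j})$ for all $j\ge\nu$ and $g\in\cP_j$.

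$\bullet$ $\cT_\nu$ consists of the random variables $\zeta=O(\eps^{m+2})$ such that $\E[\zeta\chi(g)]=O(\eps^{2m+4-j})$ for all $j\ge\nu$ and $g\in\cP_j$.

These conditions are read componentwise, and the classes increase with $\nu$. The test conditions are automatic for $j\ge m+1$ and for $j\ge m+2$, respectively. The classes $\cS_0$ and $\cT_0$ contain all terms $O(\eps^{2m+2})$ and $O(\eps^{2m+4})$, respectively. We claim:
\begin{itemize}
\item[(R1)] If $a\in\cS_{\nu+1}$, then $\eta_lA_la$ and $\eta_lA_l^*a$ are in $\cS_\nu$.
\item[(R2)] If $a\in\cS_\nu$, then $hB_0a\in\cT_\nu$, and $\eps B_la\in\cT_{\nu+1}$ for $l\ge1$. If $\nu=0$, the latter is in $\cT_0$.
\item[(R3)] If $\zeta\in\cT_{\nu+\kappa_l}$, then $h^{-1}\eta_lB_l^*\zeta\in\cS_\nu$.
\item[(R4)] Let $r\ge1$ and $p\in\cP_r$ with $p=O(1)$. Multiplication by $\eps^rRp$ maps $\cS_{\nu+1}$ into $\cS_\nu$, and multiplication by $\eps^r\chi(p)$ maps $\cT_{\nu+1}$ into $\cT_\nu$.
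\end{itemize}
In each case we move the operator onto the test element $g\in\cP_j$ and use \eqref{eq:grading}. For (R1), use (O3) if $j+\kappa_l\le m$; otherwise the size $O(\eps^{m+1+\kappa_l})$ already suffices. For (R2), use \eqref{eq:B2} if $j+\kappa_l-2\le m$; otherwise the same size suffices. The last assertion of (R2) holds because $\E B_la=0$. For (R3), only $j\le m$ matters, and \eqref{eq:B1} applies. For (R4), use $pg\in\cP_{j+r}$.

\textbf{Step 3: defects.} Define
\begin{align*}
d_X&=x+\sum_l\eta_lA_lR\wt G^l-R\wt X, &
d_U^l&=h^{-1}\eta_lB_l^*\chi(\wt Y)-\eta_lA_l^*R\wt F-R\wt U^l,\\
d_x&=x+\sum_l\eta_lB_lR\wt G^l-\chi(\wt X), &
d_y&=\E\chi(\wt Y)-h\ip{R\wt F}1_\beta-u(t,x).
\end{align*}
We claim that
\begin{equation}\label{eq:def}
d_X,\ d_U\in\cS_0,\qquad d_x\in\cT_0,\qquad d_y=O(\eps^{2m+4}).
\end{equation}
By Step 1, up to negligible remainders, $d_X$, $d_U$ and $d_x$ are sums of the terms below. In each, $p\in\cP_i$ and $p=O(1)$.

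$\bullet$ The terms $\eps^{i+\kappa_l}(A_lR-RJ_l)p$ and $\eps^{i+\kappa_l}(A_l^*R-RJ_l^*)p$. They vanish if $i+\kappa_l\le m$, by (O3). They are orthogonal to $R\cP_j$ if $i+\kappa_l+j\le2m+1$, by (O4) and (O1). So they lie in $\cS_0$.

$\bullet$ The terms $\eps^{i+\kappa_l-2}(B_l^*\chi-RK_l)p$. They vanish if $i+\kappa_l-2\le m$, by \eqref{eq:B2}. They are orthogonal to $R\cP_j$ if $i+\kappa_l-2+j\le2m+1$, by \eqref{eq:B3} and (O1). So they lie in $\cS_0$.

$\bullet$ The terms $\eps^{i+\kappa_l}(B_lR-\chi J_l)p$. They vanish if $i\le m$, by \eqref{eq:B1}. They are orthogonal to $\chi(\cP_j)$ if $i+\kappa_l+j\le2m+3$, by \eqref{eq:B3} and (O2). So they lie in $\cT_0$.

The bound on $d_y$ follows from (O1) and (O2). This proves \eqref{eq:def}.

\textbf{Step 4: a first bound.} Consider the trial tuple with $\bar x_0=x$, $(\bar F,\bar G)=R\wt\Gamma$ and $\bar y_1=\chi(\wt Y)$, whose other entries are given by \eqref{eq:rka}--\eqref{eq:rkd}. Then $\bar\Theta=R\wt\Theta+(d_X,d_U)$ and $\bar x_1=\chi(\wt X)+d_x$. By \eqref{eq:comp} and \eqref{eq:def}, its residual has $\rho=O(\eps^{m+1})$ and $\zeta=O(\eps^{m+2})$, and its other components vanish. Lemma~\ref{lem:apriori} gives $\eps|\Theta-\bar\Theta|_\beta=O(\eps^{m+2})$. Define the errors
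\[
e_\Theta=\Theta-R\wt\Theta,\qquad e_\Gamma=(F,G)-R\wt\Gamma,\qquad e_x=x_1-\chi(\wt X),\qquad e_y=y_1-\chi(\wt Y).
\]
We have shown that $e_\Theta\in\cS_{m+1}$. With the obvious notation for components, the errors satisfy
\begin{equation}\label{eq:err}
\begin{aligned}
e_X&=\sum_l\eta_lA_le_G^l+d_X, & e_U^l&=h^{-1}\eta_lB_l^*e_y-\eta_lA_l^*e_F+d_U^l,\\
e_x&=\sum_l\eta_lB_le_G^l+d_x, & y_0-u(t,x)&=\E e_y-h\ip{e_F}1_\beta+d_y .
\end{aligned}
\end{equation}
In particular $e_\Gamma=O(\eps^{m+1})$ and $e_x=O(\eps^{m+2})$.

Now linearize $\Gamma$ at $R\wt\Theta$, and $u(t+h,\cdot)$ at $\chi(\wt X)$. The quadratic remainders are $O(\eps^{2m+2})$ and $O(\eps^{2m+4})$. Expand the Jacobians by \eqref{eq:comp}. Their terms of order zero are $\Gamma'=\nabla_\theta\Gamma(t,x,u(t,x),v(t,x))$ and $P=\nabla u(t,x)$. So (R4) gives, for every $\nu\ge0$,
\begin{equation}\label{eq:lin}
e_\Theta\in\cS_{\nu+1}\ \Rightarrow\ e_\Gamma-\Gamma'e_\Theta\in\cS_\nu,\qquad\quad
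e_x\in\cT_{\nu+1}\ \Rightarrow\ e_y-Pe_x\in\cT_\nu .
\end{equation}

\textbf{Step 5: descent.} Suppose that $e_\Theta\in\cS_{\nu+1}$, where $0\le\nu\le m$. We show that $e_\Theta\in\cS_\nu$.

By \eqref{eq:lin}, $e_\Gamma\in\cS_{\nu+1}$. By (R1) and \eqref{eq:err}, $e_X\in\cS_\nu$. Put $\zeta=\eps\sum_{l\ge1}B_le_G^l$. By (R2), $\zeta\in\cT_{\nu+2}$ and $e_x-\zeta\in\cT_{\nu+1}$. Then \eqref{eq:lin} gives
\[
e_y-P\zeta\in\cT_{\nu+1},\qquad e_y\in\cT_{\nu+2}.
\]
From (R1) and (R3) we obtain $e_Y=e_U^0\in\cS_\nu$ and, for $l\ge1$,
\[
e_U^l-P\sum_{l'\ge1}B_l^*B_{l'}e_G^{l'}\in\cS_\nu .
\]
For $g\in\cP_m$ and $l,l'\ge1$, \eqref{eq:B1} and \eqref{eq:B2} give $B_{l'}^*B_lRg=RK_{l'}J_lg=\delta_{ll'}Rg$. Hence $e_Z-Pe_\sigma\in\cS_\nu$, where $e_Z$ and $e_\sigma$ collect the components $l\ge1$ of $e_U$ and $e_G$.

On the other hand, \eqref{eq:lin} and $e_X,e_Y\in\cS_\nu$ give $e_\sigma-Se_Z\in\cS_\nu$. Thus $(I-PS)e_Z\in\cS_\nu$. By Lemma~\ref{lem:u}, $e_Z\in\cS_\nu$. This completes the descent step.

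After $m+1$ steps we have $e_\Theta\in\cS_0$, and so $e_\Gamma\in\cS_0$. Then (R2) gives $e_x\in\cT_0$, and \eqref{eq:lin} gives $e_y\in\cT_0$. Testing with $g=1$ in the last equation of \eqref{eq:err} gives $y_0-u(t,x)=O(\eps^{2m+4})$.
\end{proof}

\subsection{Proofs of the convergence theorem and of the barrier}

\begin{proof}[Proof of Theorem~\ref{thm:2}(ii) and (iii)]
(ii) Put $\bar x_0=X_0$. Given $\bar x_k$, take the stage values and $\bar x_{k+1}$ from the one-step problem at $(t_k,\bar x_k)$, driven by $\chi_k$. Put $\bar y_k=u(t_k,\bar x_k)$.

By the first claim of Lemma~\ref{lem:local}, the increment $\bar x_{k+1}-\bar x_k$ has conditional mean at most $Ch(1+|\bar x_k|)$. Its conditional $L^q$ norm is at most $C_q\eps(1+|\bar x_k|)$. Hence, for each integer $q\ge1$,
\[
\E|\bar x_{k+1}|^{2q}\le(1+C_qh)\E|\bar x_k|^{2q}+C_qh,
\]
and all moments of $\bar x_k$ are bounded uniformly in $k$ and $N$.

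Since $\chi_k$ is independent of $\F_k$, we have built a trial tuple whose only nonzero residual is $r'$. By Lemma~\ref{lem:local}, $\E|r_k'|^2\le Ch^{2m+4}$. So $\|\mathcal R\|_*^2\le CNh^{2m+3}\le Ch^{2m+2}$. Lemma~\ref{lem:apriori} gives
\[
\max_k\E\big(|x_k-\bar x_k|^2+|y_k-\bar y_k|^2\big)\le Ch^{2m+2}.
\]
As $u$ is Lipschitz in $x$, \eqref{eq:weak} follows.

(iii) Take $\bar x_k=X_{t_k}$, $\bar y_k=Y_{t_k}$ and $(\bar F_k,\bar G_k)=R\wt\Gamma$, with the expansions formed at $(t_k,X_{t_k})$. Define $\bar\Theta_k$ by \eqref{eq:rka} and \eqref{eq:rkc}. By \eqref{eq:IT}, \eqref{eq:comp} and \eqref{eq:def}, conditionally on $\F_k$,
\[
\bar\Theta_k-R\wt\Theta,\ \rho_k=O(\eps^{m+1}),\qquad r_k=O(\eps^{m+2}),\qquad \E_kr_k,\ r_k'=O(\eps^{2m+4}).
\]
The boundary residuals vanish. Hence $\|\mathcal R\|^2_*\le Ch^{m+1}$, and Lemma~\ref{lem:apriori} applies. For the term with $Z$, use in addition \eqref{eq:IT} and $\Pi R\wt Z-\wt Z=O(\eps^{m+1})$.
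\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
By Theorem~\ref{thm:1}, the scheme is symplectic and explicit, with positive weights. Take the state $x=(a,q,r,p)$, where $a\in\R^d$, $q$ is a symmetric $d\times d$ matrix, and $r,p\in\R$. Let $G$ be the affine coefficient of
\[
da=dW,\qquad dq=I\,dt+a\,dW^\top+dW\,a^\top,\qquad dr=dt,\qquad dp=0 .
\]
Let $\varphi$ be a smooth function whose derivatives of all positive orders are bounded. Let $e_p$ be the unit vector of the last coordinate, and put $\psi(x)=\lambda x+\varphi(x)e_p$, with $\lambda$ so large that $\psi$ is monotone. Define
\[
f(\theta)=-\sum_l(\nabla G^l)^\top U^l-\psi(x),\qquad \Lambda=\Phi=0 .
\]
Then $D=\ip{\Delta\psi}{\Delta x}\ge0$, and Case 1 holds. The flow $X^{t,x}$ is affine in $x$, so Assumption~\ref{ass:2} holds with $u(t,x)=\E\int_t^T(\nabla X^{t,x}_s)^\top\psi(X_s^{t,x})\,ds$.

The coefficient $G$ does not depend on $p$. Also $p=0$ along both the exact and the discrete solution. Therefore
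\begin{equation}\label{eq:quad}
\ip{y_0-Y_0}{e_p}=h\sum_{k,i}\beta_i\E\varphi(X_{k,i})-\E\int_0^T\varphi(X_t)\,dt .
\end{equation}
Neither $X$ nor the $X_{k,i}$ depend on $\varphi$.

Put $\alpha_i^l=\sum_jA_{l,ij}$. If $\alpha_i^0=0$ for all $i$, take $\varphi=r$. Then the right side of \eqref{eq:quad} equals $-Th/2$, and we are done.

Otherwise, let $i$ be the first stage with $(\alpha_i^0,\dots,\alpha_i^d)\ne0$. Then $i\ge2$. By induction, $X_{k,j}=x_k$ for $j<i$. Hence $X_{k,i}=x_k+\sum_l\eta_l\alpha_i^lG^l(x_k)$. Put $H(x)=q-aa^\top$ and $\alpha=(\alpha_i^1,\dots,\alpha_i^d)^\top$. A direct computation gives
\[
H(X_{k,i})=H(x_k)+h\Xi,\qquad \Xi=\alpha_i^0I-\alpha\alpha^\top .
\]
Since $d\ge2$, a nonzero multiple of $I$ cannot have rank at most one. So $\Xi\ne0$.

By Lemma~\ref{lem:f}, there is $\varrho\ge1$ with $\mathbb P(|x_k|\le\varrho)\ge1/2$ for all $k$ and $N$. Let $\varphi=\vartheta|H|^2$, where $\vartheta\ge0$ is smooth, has compact support, and equals $1$ on the ball of radius $2\varrho$. By It\^o's formula $H(X_t)\equiv0$, so the integral in \eqref{eq:quad} vanishes. For small $h$, on the event $\{|x_k|\le\varrho\}$,
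\[
\sum_j\beta_j\varphi(X_{k,j})\ge\beta_1|H(x_k)|^2+\beta_i|H(x_k)+h\Xi|^2\ge\tfrac12\min(\beta_1,\beta_i)|\Xi|^2h^2 .
\]
Since $\varphi\ge0$, the right side of \eqref{eq:quad} is at least $ch^2$. Sharpness follows from Theorems~\ref{thm:1} and \ref{thm:2}.
\end{proof}

\section{Application to a linear quadratic problem}\label{sec:5}

For LQ problems, Assumption~\ref{ass:2} follows from conditions on the coefficients, and the schemes are themselves optimality systems. With $W_t^0=t$, consider
\[
dX_t=\sum_{l=0}^d(\mathsf A_lX_t+\mathsf B_la_t)\,dW^l_t,\qquad X_0=x,
\]
\[
J(a)=\tfrac12\E\Big[\ip{\mathsf GX_T}{X_T}+\int_0^T\big(\ip{\mathsf QX_t}{X_t}+\ip{\mathsf Ra_t}{a_t}\big)dt\Big].
\]

\textbf{Problem (LQ).} Minimize $J$ over adapted square-integrable controls. Call the infimum $V$.

\textbf{Problem (LQ$_h$).} Fix a scheme of degree $m$. Choose $\F_k$-measurable square-integrable stage controls $a_{k,i}$. Define the state by \eqref{eq:rka} and \eqref{eq:rkb}, with $x_0=x$ and $G^l_{k,i}=\mathsf A_lX_{k,i}+\mathsf B_la_{k,i}$, the matrices being evaluated at $t_k+c_ih$. Minimize
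\[
J_h(a)=\tfrac12\E\Big[\ip{\mathsf Gx_N}{x_N}+h\sum_k\big(\ip{\mathsf QX_k}{X_k}_\beta+\ip{\mathsf Ra_k}{a_k}_\beta\big)\Big],
\]
and call the infimum $V_h$.

\begin{ass}\label{ass:3}
The matrices $\mathsf A_l,\mathsf B_l,\mathsf Q,\mathsf R$ are deterministic smooth functions on $[0,T]$, and $\mathsf G$ is deterministic. The matrices $\mathsf G$ and $\mathsf Q$ are symmetric and nonnegative definite, and $\mathsf R$ is symmetric and positive definite.
\end{ass}

The Hamiltonian system of Problem (LQ) is \eqref{eq:fbsde} with $\Lambda\equiv x$, $\Phi(x)=\mathsf Gx$ and
\begin{equation}\label{eq:ham}
a=-\mathsf R^{-1}\sum_l\mathsf B_l^\top U^l,\qquad G^l=\mathsf A_lx+\mathsf B_la,\qquad f=-\sum_l\mathsf A_l^\top U^l-\mathsf Qx .
\end{equation}

\begin{thm}\label{thm:4}
Let Assumption~\ref{ass:3} hold, and let $h$ be admissible. Problem (LQ$_h$) has a unique optimal control. It is given by \eqref{eq:ham} at the stages of the solution of \eqref{eq:rk}. Moreover, $V_h=\frac12\ip x{y_0}$ and $|V_h-V|\le Ch^{m+1}$.
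\end{thm}

\begin{proof}
Here $D=\ip{\mathsf Q\Delta x}{\Delta x}+\ip{\mathsf R\Delta a}{\Delta a}$, so Case 1 of Assumption~\ref{ass:1} holds. The Riccati equation has a nonnegative definite solution $\mathsf P$ on $[0,T]$, and $V=\frac12\ip{\mathsf P(0)x}x$ \citep[Chapter~6]{YZ99}. This solution is smooth because the coefficients are. So Assumption~\ref{ass:2} holds with $u(t,x)=\mathsf P(t)x$ and with $v$ linear in $x$.

For any control, the linear stage equation \eqref{eq:rka} is uniquely solvable, by the first inequality in the proof of Lemma~\ref{lem:f}. Let $a$ be the control obtained from \eqref{eq:rk}. Let $(\delta x,\delta X,\delta a)$ be the change in the state and control when $a$ is replaced by another control. Apply \eqref{eq:dual} to this forward change and to the backward part $(y,U,F)$ of the solution. By \eqref{eq:ham},
\[
\E\ip{\mathsf Gx_N}{\delta x_N}+h\sum_k\E\big(\ip{\mathsf QX_k}{\delta X_k}_\beta+\ip{\mathsf Ra_k}{\delta a_k}_\beta\big)=0 .\]
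Thus the first variation of $J_h$ vanishes at $a$. The weights are positive, so $J_h$ is strictly convex and $a$ is its unique minimizer. Applying \eqref{eq:dual} to the solution itself gives $2V_h=\ip x{y_0}$. The error bound now follows from \eqref{eq:weak}.
\end{proof}

\section{Conclusion}\label{sec:6}

We have characterized the reduced Runge--Kutta FBS$\Delta$Es that inherit the solvability of domination-monotone FBSDEs on all horizons, for coefficients that may vary from stage to stage. They are the symplectic schemes with positive weights. This class contains schemes of every order for equations with a smooth decoupling field, even when the diffusion is degenerate and depends on $Z$. When $d\ge2$, removing the step restriction limits the order to two, and this order is attained.

Several questions remain open here. Outside the LQ case, the smoothness of the decoupling field is assumed and not derived. Only the time discretization is analysed, so spatial approximation and computational cost still have to be studied. We have also not determined the best order without step restriction for $d=1$, or the least number of stages needed for a given order.

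\end{document}
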